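# Almost Every Unbalanced Zero-Sum POSG Has a Uniform Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a zero-sum partially observable stochastic game (zs-POSG) is defined on distributions of private information. Its average per stage need not converge as the horizon grows. This paper shows that such failures are exceptional when the agents are *unbalanced*: each has at least two observations, and the action and observation sets satisfy $|A_i||O_i|\ge |A_j|(|O_j|+2)$ for one ordering of the agents. For any finite number of states, Lebesgue-almost every joint transition-observation kernel and every reward function, the value per stage then converges to a constant, uniformly over all information distributions. Both agents can guarantee this constant, up to any error, with finite-state controllers. Neither needs to observe the state, the reward or the opponent's action. The same conclusion holds for almost every kernel when both agents have more observations than there are states. It also holds, for all sizes, in almost every game with public actions in which each agent observes its own component of the state. General games with nearly balanced agents and few observations remain open.

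## 1 Introduction

Many competitive problems, such as patrolling or network defence, have no natural last stage. When both agents act on private observations, the standard model is the zs-POSG. A planner then needs to know whether the game has a long-run value, and whether a finite controller can secure it.

Wiggers, Oliehoek and Roijers [21] express the value function of a zs-POSG in terms of a *plan-time sufficient statistic*, the distribution of the agents' private histories. They prove that it is concave in one agent's marginal and convex in the other's. They also argue, through a reduction to games with shared observations, that a value exists for infinite-horizon games played with finite-state controllers.

The results they transfer [11] concern discounted reward. Average reward is much less forgiving. Mertens [16] conjectured that the value per stage always converges, and Ziliotto [22] refuted this. The counterexample is delicate, however, which raises the question of what happens in a typical game.

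Noise does not settle this question in any obvious way. The environment may forget its initial state, but the agents do not, and they can let their actions depend on early secrets forever. Moreover, the space of statistics is not totally bounded in the distance relevant to zero-sum games [9].

We make three contributions.

1. We prove that a game has a uniform value if its kernel forgets the state and *one* agent can estimate the average reward (Theorem 1 and Corollary 1).
2. We deduce that almost every game with public actions and privately observed state components has a uniform value, whatever its size (Theorem 2). This includes Markov chain games with dependent information on both sides.
3. We remove all assumptions on what is observed: almost every zs-POSG with unbalanced agents has a uniform value (Theorem 4). This is the main result.

The third contribution combines two ideas. First, the agent with more action-observation pairs can generically reconstruct the average reward, provided that it explores. Second, exploration might have a cost that does not vanish with its rate, but along a suitable curve of games this can happen at only countably many points.

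## 2 Background

This section fixes the model and the notion of value. Earlier results are compared with ours in Section 5.

### 2.1 Zero-Sum POSGs

**Definition 1.** A **finite zs-POSG** is a tuple $\mathcal P=\langle S,A,O,p,R\rangle$:

- $S$ is a finite set of states,
- $A=A_1\times A_2$ is a finite set of joint actions,
- $O=O_1\times O_2$ is a finite set of joint observations,
- $p(s',o\mid s,a)$ is the **kernel**, the joint law of the next state and observations,
- $R:S\times A\to[0,1]$ is the reward, which agent 1 maximizes and agent 2 minimizes.

The sizes of the five sets form the **format** of the game. The kernels of a given format form a polytope, and "almost every kernel" refers to Lebesgue measure on it. This is the model of [5, 6]. It includes the kernels used in [21], which are products of a transition function and an observation function.

At stage $t$, agent $i$ knows its action-observation history (AOH)
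$$\theta_i^t=(a_i^0,o_i^1,\dots,a_i^{t-1},o_i^t).$$
A policy $\pi_i$ maps AOHs to distributions over $A_i$. By Kuhn's theorem, additional private randomization gives nothing new. We write
$$W_n=\sum_{t<n}R(s^t,a^t),\qquad X_n=W_n/n .$$

### 2.2 Statistics and the Value Function

A **statistic** is a distribution $\sigma\in\Delta(S\times\Theta_1\times\Theta_2)$, where $\Theta_1,\Theta_2$ are arbitrary finite sets of private types. Every plan-time sufficient statistic of [21] yields such a distribution, with AOHs as types.

Let $V_h(\sigma)$ be the value of the game with payoff $W_h$ in which the initial state and types are drawn from $\sigma$. We compare it with
$$
\underline V_h=\max_{\pi_1}\min_{s,\pi_2}\mathbb E_{s,\pi_1,\pi_2}W_h,
\qquad
\overline V_h=\min_{\pi_2}\max_{s,\pi_1}\mathbb E_{s,\pi_1,\pi_2}W_h .
$$
These are the values of the finite games in which agent 2, respectively agent 1, secretly chooses the initial state. Put
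$$\underline v=\sup_{h\ge1}\underline V_h/h,\qquad \overline v=\inf_{h\ge1}\overline V_h/h .$$

**Definition 2.** A zs-POSG is **flat** if $\underline v=\overline v$.

**Lemma 1.** *We have $\underline V_h\le V_h(\sigma)\le\overline V_h$ for every $\sigma$. Moreover, $\underline V_h/h\to\underline v$ and $\overline V_h/h\to\overline v$. If the game is flat, with common value $v$, then:*

1. *$V_h(\sigma)/h\to v$, uniformly over all statistics on all finite type sets.*
2. *For every $\varepsilon>0$ there are a constant $h$ and a finite-state controller for each agent that guarantee, respectively,*
$$\mathbb EW_n\ge n(v-\varepsilon)-h\qquad\text{and}\qquad \mathbb EW_n\le n(v+\varepsilon)+h$$
*for every $n$, every initial statistic and every opposing policy.*

*Proof.* See Appendix A. ∎

Item 2 implies that $v$ is the **uniform value**: each agent has a single policy that is nearly optimal for all long horizons. It also shows that restricting both agents to finite-state controllers of arbitrary size leaves the average-reward value unchanged. The rest of the paper establishes flatness.

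## 3 Structure in Long-Run Value

We first prove an inequality between the upper value of one game and the lower value of a nearby game. Agent 2 will be the one that estimates rewards. The roles can be exchanged by replacing $R$ with $1-R$.

### 3.1 Forgetting, Auditing and Trembling

**Definition 3.** For $\delta\in(0,1]$, a kernel is **$\delta$-forgetful** if
$$p(s',o\mid s,a)\ge\delta\,p(s',o\mid \tilde s,a)\qquad\text{for all }s,\tilde s,s',o,a .$$
It is **forgetful** if this holds for some such $\delta$.

Every strictly positive kernel is forgetful. So is every product $T(s'\mid s,a)\Pr(o\mid s',a)$ with $T>0$, even if some observations are exact.

An **informed policy** of agent $i$ consists of a lottery over a state $z_i$, together with a policy for each outcome. Unless stated otherwise, play against an informed policy starts in $z_i$, and the opponent is not told $z_i$.

A policy of agent 2 is **$\lambda$-exploring** if it always gives each action probability at least $\lambda/|A_2|$.

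**Definition 4.** For $\lambda\in[0,1]$, the **audit error** is
$$e_\lambda(n)=\sup\ \mathbb E\,\big|X_n-\mathbb E[X_n\mid\theta_2^n]\big| ,$$
where the supremum is over informed policies of agent 1 and $\lambda$-exploring policies of agent 2.

Conditional expectation is the best predictor in $L^2$. Hence $e_\lambda(n)$ can be bounded by the root mean squared error of any estimator of $X_n$ based on $\theta_2^n$.

**Definition 5.** The **trembled game** $\mathcal P^\lambda$ has the same format as $\mathcal P$, with kernel
$$p^\lambda(\cdot\mid s,a_1,a_2)=(1-\lambda)\,p(\cdot\mid s,a_1,a_2)+\frac{\lambda}{|A_2|}\sum_{a_2'}p(\cdot\mid s,a_1,a_2').$$
Its reward $R^\lambda$ is obtained from $R$ by the same formula.

Agent 2 can execute any policy for $\mathcal P^\lambda$ inside $\mathcal P$. It records the intended action, and with probability $\lambda$ plays a uniformly random one instead. This preserves expected rewards against every opponent. The equivalent policy on its actual AOHs is $\lambda$-exploring.

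### 3.2 Policies for Many Horizons

A policy that is optimal for one horizon may behave badly on shorter ones. The next lemma provides policies whose guarantees survive when the opponent stops the game early.

**Lemma 2.** *Let $h\ge1$ and $0<\varepsilon\le1$.*

1. *Agent 1 has an informed policy such that $\mathbb E[W_\tau-\tau(\overline V_h/h-\varepsilon)]\ge0$ for every policy of agent 2 and every stopping time $\tau\le\varepsilon h/2$ of agent 2.*
2. *Agent 2 has an informed policy such that $\mathbb E[W_\tau-\tau(\underline V_h/h+\varepsilon)]\le0$ for every policy of agent 1 and every stopping time $\tau\le\varepsilon h/2$ of agent 1.*

*An agent's stopping time may depend on its AOH and its private randomization.*

*Proof.* See Appendix A. ∎

### 3.3 Flatness of the Value Function

**Theorem 1.** *Let $\mathcal P$ be $\delta$-forgetful, let $\lambda\in[0,1]$, and let $\varepsilon=1/k$ for an integer $k\ge2$. Suppose that $e_\lambda(n)\le\varepsilon$ for all $n\ge n_0$, where $n_0$ is a positive integer. Put $K=\lceil(k/\delta)^2\rceil$. Then for all $h\ge2n_0k^{K+1}$,*
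$$\frac{\overline V_h(\mathcal P)}h\le\frac{\underline V_h(\mathcal P^\lambda)}h+\frac{7\varepsilon}\delta . \tag{1}$$
*In particular, if $e_\lambda(n)\to0$, then $\overline v(\mathcal P)\le\underline v(\mathcal P^\lambda)$.*

*Proof.* Write $\alpha=\underline V_h(\mathcal P^\lambda)/h$ and $\beta=\overline V_h(\mathcal P)/h$. Give agent 1 the informed policy of Lemma 2(1) for $\mathcal P$. Give agent 2 the informed policy of Lemma 2(2) for $\mathcal P^\lambda$, executed inside $\mathcal P$.

The agents draw $z_1,z_2$ independently, and each follows the policy attached to its own draw. Let $\mathbb P_i$ be the law of
$$(z_1,z_2,a^0,s^1,o^1,a^1,\dots)$$
when the true initial state is $z_i$. Agent $i$'s guarantee applies under $\mathbb P_i$, because the other draw is then just private randomization.

The two laws differ only in the first transition. Thus
$$D=\frac{d\mathbb P_2}{d\mathbb P_1}=\frac{p(s^1,o^1\mid z_2,a^0)}{p(s^1,o^1\mid z_1,a^0)}\in[\delta,1/\delta].$$

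*Choice of two horizons.* Let $\mathcal G_t$ be generated by $z_2$ and $\theta_2^t$, and let $D_t=\mathbb E_1[D\mid\mathcal G_t]$. Put $n_j=n_0k^j$ for $0\le j\le K$, so that $n_K\le\varepsilon h/2$. Martingale increments are orthogonal, which gives
$$\sum_{j<K}\mathbb E_1(D_{n_{j+1}}-D_{n_j})^2\le\delta^{-2}.$$
Hence some consecutive pair $m=n_j$, $n=n_{j+1}$ satisfies
$$m=\varepsilon n,\qquad \mathbb E_1|D_n-D_m|\le\varepsilon . \tag{2}$$

Regard $X_n$ as a function on the common sample space, with $s^0=z_1$. Set
$$\hat X=\mathbb E_1[X_n\mid\mathcal G_n],\qquad F=\mathbb E_1[X_n\mid\mathcal G_m].$$
Applying Definition 4 for each value of $z_2$ gives
$$\mathbb E_1|X_n-\hat X|\le\varepsilon. \tag{3}$$

*Agent 1's guarantee.* Let agent 2 stop at $n$ if $F<\beta$, and at $m$ otherwise. Since $W_m-m(\beta-\varepsilon)\le2m$, Lemma 2(1) yields
$$0\le n\,\mathbb E_1\big[(F-\beta+\varepsilon)\mathbf 1_{F<\beta}\big]+2m .$$
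Therefore
$$\mathbb E_1(\beta-F)^+\le3\varepsilon. \tag{4}$$

*Agent 2's guarantee.* Under $\mathbb P_2$, the true average reward differs from $X_n$ only in its first term, and so by at most $1/n\le\varepsilon$. Lemma 2(2) with $\tau=n$ gives the first line below:
$$
\begin{aligned}
\alpha+2\varepsilon&\ge\mathbb E_1[DX_n]\\
&\ge\mathbb E_1[D_n\hat X]-\varepsilon/\delta&&\text{by (3)}\\
&\ge\mathbb E_1[D_m\hat X]-\varepsilon-\varepsilon/\delta&&\text{by (2)}\\
&=\mathbb E_1[D_mF]-\varepsilon-\varepsilon/\delta\\
&\ge\beta-\varepsilon-4\varepsilon/\delta&&\text{by (4).}
\end{aligned}
$$
The last line uses $\mathbb E_1D_m=1$ and $0\le D_m\le1/\delta$. This proves (1). The final claim follows by letting $h\to\infty$ and then $k\to\infty$. ∎

Theorem 1 asks nothing of agent 1's information. Both agents obtain their guarantees from the fact that one of them can audit.

### 3.4 Auditing without Exploration

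For $\lambda=0$, Theorem 1 gives flatness directly.

**Corollary 1.** *A forgetful zs-POSG is flat under either of the following conditions.*

1. *There is a bounded function $\phi$ of agent 2's AOH such that, for all $t\ge1$, the conditional expectation of $\phi(\theta_2^{t+1})$ given the entire play through $(s^t,a^t)$ equals $R(s^t,a^t)$.*
2. *Agent 2's AOH determines agent 1's AOH.*

*Proof.* Appendix A shows that $e_0(n)=O(n^{-1/2})$ in both cases. ∎

Now consider a **game with private states**. Here $S=S_1\times S_2$, the state moves according to $T(s'\mid s,a)$, and agent $i$ observes the joint action and its new component $s_i'$. Rewards are not observed. Number the agents so that $|S_2|\ge|S_1|$.

**Theorem 2.** *In a game with private states, suppose that $T>0$ and that, for every $(s_2,a)$, the matrix*
$$\Big(\sum_{s_1'}T(s_1',s_2'\mid s_1,s_2,a)\Big)_{s_1\in S_1,\ s_2'\in S_2}$$
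*has rank $|S_1|$. Then the game is flat for every reward function.*

*For all sizes, these conditions hold on an open set of full measure, both among all transition functions and among those that do not depend on actions.*

*Proof.* The kernel is forgetful because $T>0$. By the rank condition, there is a function $\phi$ such that
$$\sum_{s'}T(s'\mid s,a)\,\phi(s_2,a,s_2')=R(s,a)\qquad\text{for all }s,a .$$
For $t\ge1$, the AOH $\theta_2^{t+1}$ contains $s_2^t$, $a^t$ and $s_2^{t+1}$. Corollary 1(1) therefore applies.

Each rank condition is open and is implied by the nonvanishing of a minor. Some minor is a nonzero polynomial in $T$, as one sees by letting $s_2'$ be a fixed injective function of $s_1$. This example does not depend on actions. The zero set of a nonzero polynomial is null. ∎

## 4 Structure in Generic zs-POSG Value

In a general zs-POSG, one observation may be far too coarse to estimate the reward. We now let agent 2 combine several stages and vary its own actions.

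### 4.1 Identifying Kernels

Fix $\ell\ge1$. We define a matrix $M_\ell$ whose rows and columns are indexed, respectively, by
$$\rho=(s^0,a_1^0,o_1^1,\dots,o_1^{\ell-1},a_1^{\ell-1}),\qquad \eta=(a_2^0,o_2^1,\dots,a_2^{\ell-1},o_2^\ell).$$
Its entries are
$$M_\ell(\rho,\eta)=\sum_{s^1,\dots,s^\ell,\ o_1^\ell}\ \prod_{t<\ell}p(s^{t+1},o^{t+1}\mid s^t,a^t). \tag{5}$$
Agent 1's last observation is summed out, since it affects no action within these $\ell$ stages.

**Definition 6.** A kernel is **$\ell$-identifying** if the rows of $M_\ell$ are linearly independent.

**Lemma 3.** *If the kernel is $\ell$-identifying, then $e_\lambda(n)\le C\lambda^{-\ell}n^{-1/2}$ for all $\lambda\in(0,1]$ and $n\ge1$. The constant $C$ depends only on $\ell$, the format, and a bound on the norm of a right inverse of $M_\ell$.*

*Proof.* See Appendix A. ∎

### 4.2 Families of Trembled Games

Lemma 3 needs $\lambda>0$, so Theorem 1 now compares two different games. We cannot simply let $\lambda\to0$, because $\underline v$ is only known to be lower semicontinuous. Instead we apply the comparison along the whole family $\mathcal P^\lambda$.

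**Theorem 3.** *Let $\mathcal P$ be forgetful and $\ell$-identifying. Then $\mathcal P^\lambda$ is flat for all but countably many $\lambda\in[0,1)$. Moreover,*
$$\int_0^{1/2}\frac{\overline V_h(\mathcal P^\lambda)-\underline V_h(\mathcal P^\lambda)}{h}\,d\lambda=O\!\left(\sqrt{\frac{\log\log h}{\log h}}\right),$$
*where the constant depends on the kernel.*

*Proof.* Let $\mathcal P$ be $\delta$-forgetful. Averaging over actions preserves this property.

Trembling also preserves identification. It multiplies $M_\ell$ on the right by the $\ell$-th tensor power of $N_\lambda\otimes I$, where
$$N_\lambda=(1-\lambda)I+\frac{\lambda}{|A_2|}\mathbf 1\mathbf 1^{\top}.$$
This matrix is invertible for $\lambda<1$.

For $\lambda<\lambda'\le1$ we have $\mathcal P^{\lambda'}=(\mathcal P^\lambda)^\mu$, with $\mu=(\lambda'-\lambda)/(1-\lambda)>0$. Applying Lemma 3 and Theorem 1 to $\mathcal P^\lambda$ gives
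$$\underline v(\mathcal P^\lambda)\le\overline v(\mathcal P^\lambda)\le\underline v(\mathcal P^{\lambda'}). \tag{6}$$
The open intervals $\big(\underline v(\mathcal P^\lambda),\overline v(\mathcal P^\lambda)\big)$ are therefore pairwise disjoint. Only countably many can be nonempty.

For the rate, take $\varepsilon=1/k\le1/2$, $\lambda\le1/2$ and $\lambda'=\lambda+\varepsilon$, so that $\mu\ge\varepsilon$. The right inverses can be chosen uniformly bounded for $\lambda\le1/2$. Lemma 3 then allows $n_0=O(k^{2\ell+2})$.

Consequently (1) applies whenever $\log h\ge C'k^2\log k$, for a constant $C'$. Put $f(\lambda)=\underline V_h(\mathcal P^\lambda)/h\in[0,1]$. The integral in the statement is at most
$$\int_0^{1/2}\big(f(\lambda+\varepsilon)-f(\lambda)+7\varepsilon/\delta\big)\,d\lambda\le\varepsilon+7\varepsilon/\delta .$$
Choosing the largest admissible $k$ finishes the proof. ∎

### 4.3 Flatness for Almost Every Kernel

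It remains to find formats in which identification is typical. Consider the following two conditions:

- **(a)** $|A_2|(|O_2|-1)+1\ge|S||A_1|$.
- **(b)** $|O_1|,|O_2|\ge2$ and $|A_2||O_2|\ge|A_1|(|O_1|+2)$.

Condition (b) is the unbalanced case. It does not involve the number of states.

**Lemma 4.** *If a format satisfies (a) or (b), there is an $\ell\le|S|$ such that almost every kernel of that format is $\ell$-identifying.*

*Proof.* It suffices to find one kernel, possibly with negative entries, for which $M_\ell$ has independent rows. Appendix A constructs one. ∎

**Theorem 4.** *Suppose that a format satisfies (a) or (b), possibly after exchanging the agents. Then the kernels for which the game is flat for every reward function form a dense $G_\delta$ set of full Lebesgue measure.*

*For each such kernel and every reward function, the uniform value exists and does not depend on the initial statistic. For every $\varepsilon>0$, both agents have $\varepsilon$-optimal finite-state controllers.*

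*Proof.* Let $\Gamma$ be the polytope of pairs $(p,R)$. The finite-horizon values are continuous on $\Gamma$. Hence $\overline v-\underline v$ is upper semicontinuous, and the set $B$ of games that are not flat is Borel.

Let $\Phi_\lambda(\mathcal P)=\mathcal P^\lambda$. Almost every kernel is strictly positive and, by Lemma 4, $\ell$-identifying. By Theorem 3, for almost every $\mathcal P\in\Gamma$ the set
$$\{\lambda\in(0,1):\Phi_\lambda(\mathcal P)\in B\}$$
is countable. Fubini's theorem shows that $\Gamma\cap\Phi_\lambda^{-1}(B)$ is null for almost every $\lambda$. Choose a sequence of such values $\lambda_j\to0$.

Each $\Phi_{\lambda_j}$ extends to an affine bijection of the affine hull of $\Gamma$, so it preserves null sets. Thus $B\cap\Phi_{\lambda_j}(\Gamma)$ is null. The inverse maps converge to the identity, so every point in the relative interior of $\Gamma$ lies in $\Phi_{\lambda_j}(\Gamma)$ for large $j$. It follows that $B$ is null.

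By Fubini's theorem again, almost every kernel gives a flat game for almost every $R$. Both $\underline v$ and $\overline v$ are 1-Lipschitz in $R$ for the maximum norm. Each such kernel therefore gives a flat game for every $R$.

Finally, this set of kernels is the intersection of the open sets $\{p:\overline v(p,R)-\underline v(p,R)<1/k\}$ over all positive integers $k$ and rational reward functions $R$. It is dense because it has full measure. The remaining claims follow from Lemma 1. ∎

The two conditions leave out only a narrow range of formats. Fix $|A_1|\le|A_2|$ and $|O_1|\ge2$. For $|O_2|\ge2$, condition (b) fails in both orders only if
$$-2|A_2|<|A_2||O_2|-|A_1||O_1|<2|A_1| .$$
This excludes at most four values of $|O_2|$, however many states there are. Condition (a) also covers balanced formats: if both agents have more than $|S|$ observations, it holds when agent 2 is the one with at least as many actions.

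For planning, flatness means that the growing statistic can be discarded periodically at an arbitrarily small cost per stage. It also provides a stopping rule. Compute $\underline V_h$ and $\overline V_h$ by sequence-form linear programming [13] for $h=1,2,\dots$, until they differ by at most $\varepsilon h$. On a flat game this terminates, and repeating the two optimal policies gives certified $\varepsilon$-optimal controllers. We make no claim that this procedure is efficient.

## 5 Related Work

The structural results of Wiggers et al. [21] have led to solution methods for zs-POSGs [5, 6]. Those methods address finite-horizon or discounted reward, for which the existence of the value is not in question.

For average reward, the uniform value exists in fully observed stochastic games [17] and in POMDPs [19], where finite memory suffices [4]. It also exists when a better informed agent controls the relevant state or information [8, 18]. Gimbert et al. [12] allow arbitrary signals in their result for recursive games with nonnegative payoffs. Theorem 4 covers every reward function and does not require either agent to know what the other knows.

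The closest results based on mixing are those of Saha [20] and of Chatterjee, Lurie, Saona and Ziliotto [3]. The latter prove existence and approximability of the uniform value under a Doeblin condition. In both works the agents share their observations, so a common belief serves as the state. No such belief is available here. Their mixing assumptions differ from Definition 3, and we do not claim to subsume their results.

With private information on both sides, Gensbittel and Renault [10] prove convergence of the value when the agents observe independent, uncontrolled Markov chains. Theorem 2 treats generic dependent chains, controlled or not, and gives a uniform value. Gensbittel, Pęski and Renault [9] show that the space of information structures is not totally bounded in the value-based distance. Our proof does not need compactness of that space.

Several ingredients have well-known origins. The choice of horizons in (2) is a quantitative use of merging of opinions [2]. The choice of $N$ in the proof of Lemma 2 follows a device used in Tauberian arguments for dynamic programming [14]. Rank conditions for detecting hidden behavior appear in repeated games [7] and in learning for partially observable games [15]. The estimator in Lemma 3 uses standard importance weighting. Proving generic identifiability from a single algebraic example is the method of [1].

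## 6 Conclusions and Future Work

We have shown that almost every zs-POSG whose format satisfies (a) or (b) has a uniform value, which finite-state controllers can approach. In these games the concave/convex value function, divided by the horizon, converges to a constant over the whole space of statistics. For games with public actions and private states, the corresponding generic result holds for all sizes.

Three limitations remain. First, Theorem 4 does not cover nearly balanced formats with few observations, such as two states with two actions and two observations per agent. Second, its exceptional set is not described explicitly. It therefore does not decide individual games or null families, such as product kernels, although Corollary 1 and Theorems 1–3 still apply to them when their hypotheses hold. Third, the rate in Theorem 3 is slow, and we do not know whether it can be made polynomial.

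## A Appendix

**Proof of Lemma 1.** A policy attaining $\underline V_h$ can be started afresh at any point of play. Conditional on the entire past, including the initial types, the current state is fixed and the opponent's continuation is a policy. The next $h$ rewards therefore have conditional expected sum at least $\underline V_h$. The symmetric statement holds for agent 2 and $\overline V_h$.

This gives $\underline V_h\le V_h(\sigma)\le\overline V_h$, and also
$$\underline V_{h+h'}\ge\underline V_h+\underline V_{h'},\qquad \overline V_{h+h'}\le\overline V_h+\overline V_{h'} .$$
Fekete's lemma yields the two limits, and item 1 follows.

For item 2, choose $h$ such that $\underline V_h\ge h(v-\varepsilon)$ and $\overline V_h\le h(v+\varepsilon)$. Let each agent restart its optimal $h$-stage policy every $h$ stages. This is a stochastic finite-state controller whose nodes are the AOHs of length less than $h$. Each complete block meets its guarantee, and the last incomplete block accounts for the term $h$. ∎

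**Proof of Lemma 2.** We prove item 1. Put $\beta=\overline V_h/h$ and $g(n)=\overline V_n-n(\beta-\varepsilon)$, with $\overline V_0=0$. Let $N$ maximize $g$ on $\{0,\dots,h\}$. Since
$$\varepsilon h=g(h)\le g(N)\le2N,$$
we have $N\ge\varepsilon h/2$. Maximality also gives
$$\overline V_N-\overline V_{N-t}\ge t(\beta-\varepsilon)\qquad(0\le t\le N). \tag{7}$$

By the minimax theorem, agent 1 has an informed policy guaranteeing $\mathbb EW_N\ge\overline V_N$. Against it, let agent 2 follow the given policy until $\tau$, and then start a policy attaining $\overline V_{N-\tau}$. As in the previous proof,
$$\overline V_N\le\mathbb E\big[W_\tau+\overline V_{N-\tau}\big].$$
Combining this with (7) proves item 1. Item 2 follows by exchanging the agents and replacing $R$ with $1-R$. ∎

**Proof of Corollary 1.** Under condition 1, the variables $\phi(\theta_2^{t+1})-R(s^t,a^t)$ for $t\ge1$ are bounded martingale differences. Hence
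$$\frac1n\sum_{t=1}^{n-1}\phi(\theta_2^{t+1})$$
estimates $X_n$ with root mean squared error $O(n^{-1/2})$, uniformly over policies.

Under condition 2, fix a joint AOH of length $n$ that has positive probability. The probabilities of the actions depend only on this AOH and on $s^0$. Conditional on the AOH, the states therefore form a Markov chain. Its transition from $s$ at stage $t$ is proportional to
$$p(s',o^{t+1}\mid s,a^t)\,b_{t+1}(s'),$$
where $b_{t+1}(s')$ is the likelihood of the remaining observations given $s'$ and the remaining actions.

Apply forgetfulness to both the numerators and the normalizing constants. It shows that each row of this transition matrix is at least $\delta^2$ times any other row. Each step thus contracts total variation by a factor of at most $1-\delta^2$.

The conditional covariance of the rewards at stages $t$ and $t'$ is then at most $(1-\delta^2)^{|t-t'|}$ in absolute value. Summing gives $\operatorname{Var}(X_n\mid\theta_2^n)\le2/(\delta^2n)$. ∎

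**Proof of Lemma 3.** Write $M=M_\ell$, and fix $M^+$ with $MM^+=I$. Divide play into blocks of $\ell$ stages. Consider one block and condition on the entire past, including agent 1's initial draw.

For a row $\rho$, let $x(\rho)$ be the product of agent 1's action probabilities along $\rho$ if its initial state is the current state, and zero otherwise. For a column $\eta$, let $y(\eta)$ be the product of agent 2's action probabilities along $\eta$. The vector $y$ depends only on agent 2's past AOH, and $y(\eta)\ge(\lambda/|A_2|)^\ell$.

The probability that agent 2 experiences $\eta$ during the block is
$$y(\eta)\,(x^\top M)(\eta). \tag{8}$$

Let $M^R$ be defined like (5), with each summand multiplied by the total reward of the block. Then $0\le M^R\le\ell M$ entrywise, and the expected reward of the block is $x^\top M^Ry$.

The number $(My)(\rho)$ is the probability of agent 1's observations in $\rho$ when play starts from the state in $\rho$ and agent 1 takes the actions in $\rho$. It is thus at most 1. Hence every entry of $M^Ry$ lies in $[0,\ell]$.

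Define
$$\phi(\eta)=\frac{(M^+M^Ry)(\eta)}{y(\eta)} .$$
Agent 2 can evaluate $\phi$ from its own AOH, and
$$|\phi|\le C_0:=\ell\,\|M^+\|_{\infty\to\infty}\,(|A_2|/\lambda)^\ell .$$
By (8), the conditional expectation of $\phi$ is $x^\top MM^+M^Ry=x^\top M^Ry$.

The estimation errors of successive blocks are therefore martingale differences, bounded by $C_0+\ell$. Sum the estimates over all complete blocks. The result differs from $W_n$ by at most $\ell+(C_0+\ell)\sqrt n$ in $L^2$. Dividing by $n$ proves the lemma. ∎

**Proof of Lemma 4.** A *signed kernel* is a real array satisfying $\sum_{s',o}p(s',o\mid s,a)=1$ for all $s,a$. Signed kernels form the affine hull of the polytope of kernels. The minors of $M_\ell$ are polynomials on this space. It is therefore enough to find one signed kernel for which $M_\ell$ has independent rows.

Put $d_i=|A_i||O_i|$ and $Y=\mathbb R^{A_2\times O_2}$, and let
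$$\mathcal C=\Big\{y\in Y:\ \sum_{o_2}y(a_2,o_2)=1\text{ for every }a_2\Big\}.$$
This affine space has dimension $|A_2|(|O_2|-1)$ and does not contain the origin. It therefore contains
$$m=|A_2|(|O_2|-1)+1$$
linearly independent vectors.

*Condition (a).* The $|S||A_1|$ rows of $M_1$ can be prescribed arbitrarily in $\mathcal C$. Since $m\ge|S||A_1|$, they can be chosen independent.

*Condition (b).* Put $r=\lfloor|O_1|/2\rfloor+1\ge2$. The assumptions give
$$m\ge d_2/2\ge r|A_1|,\qquad d_2-d_1\ge2|A_1|,\qquad r(d_2-d_1)\ge d_1 . \tag{9}$$
If $|S|\le r$, then (a) holds. So assume $|S|>r$, and number the states $1,\dots,|S|$.

Let $H=\mathbb R^{A_1\times O_1}$, and let $\mathbf 1_{a_1}\in H$ be the sum over $o_1$ of the basis vectors $(a_1,o_1)$. A signed kernel is the same as a family of linear maps $w_{ss'}:H\to Y$ satisfying
$$\sum_{s'}w_{ss'}(\mathbf 1_{a_1})\in\mathcal C\qquad\text{for all }s,a_1. \tag{10}$$
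We build these maps in three steps.

1. By (9), we can choose linearly independent vectors $u_{c,a_1}\in\mathcal C$ for $1\le c\le r$ and $a_1\in A_1$. Let $u_c:\mathbb R^{A_1}\to Y$ send the basis vector $a_1$ to $u_{c,a_1}$.

2. For each $c$, choose a $d_1$-dimensional subspace $E_c\subset Y$ containing the range of $u_c$. Choose $E_1$ to meet the range of $u_2$ only in zero, which is possible because $d_2\ge d_1+|A_1|$. Let $g_c:H\to E_c$ be an isomorphism with $g_c(\mathbf 1_{a_1})=u_{c,a_1}$. Let $q_c:Y\to Y/E_c$ be the quotient map.

3. Choose linear maps $f_c:H\to Y$ such that $f_1(\mathbf 1_{a_1})=u_{2,a_1}$, $f_c(\mathbf 1_{a_1})=0$ for $c\ge2$, and
$$(q_cf_c)_{c\le r}:H\to\bigoplus_{c\le r}Y/E_c\quad\text{is injective.} \tag{11}$$
This can be done. The prescribed values make the map injective on the span of the $\mathbf 1_{a_1}$, by the choice of $E_1$. It extends injectively to $H$ because its target has dimension $r(d_2-d_1)\ge d_1$.

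Now set
$$w_{cc}=g_c\quad\text{and}\quad w_{r+1,c}=f_c\qquad(c\le r),$$
$$w_{s,s-1}=g_1\qquad(s>r+1),$$
and let all other maps be zero. These maps satisfy (10). The state counts down to $r+1$, then enters one of the first $r$ states and stays there.

Take $\ell=|S|-r+1$. A linear combination of the rows of $M_\ell$ is specified by tensors $x_s\in H^{\otimes(\ell-1)}\otimes\mathbb R^{A_1}$, one for each initial state. Its value in $Y^{\otimes\ell}$ is $\sum_{c\le r}J_c$, where
$$
J_c=\big(g_c^{\otimes(\ell-1)}\otimes u_c\big)x_c+\sum_{k=1}^{\ell-1}\big(g_1^{\otimes(k-1)}\otimes f_c\otimes g_c^{\otimes(\ell-1-k)}\otimes u_c\big)x_{r+k}.
$$

Suppose that this combination vanishes. The last tensor factor of $J_c$ lies in the range of $u_c$, and these ranges form a direct sum. Hence every $J_c$ vanishes.

Suppose that some $x_{r+k}$ is nonzero, and take $k$ maximal. Apply $q_c$ to the $k$-th tensor factor of $J_c$. This kills the term containing $x_c$ and all terms with smaller $k$, because they have $g_c$ in that position.

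In the one remaining term, the maps on all other factors are injective. Thus applying $q_cf_c$ to the $k$-th factor of $x_{r+k}$ gives zero for every $c$. By (11), $x_{r+k}=0$, which is a contradiction.

So all $x_{r+k}$ vanish. The equations $J_c=0$ now give $x_c=0$, since $g_c$ and $u_c$ are injective. The rows of $M_\ell$ are therefore independent. ∎
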